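# Tracking Regret Under Partial Monitoring: Adapting to the Number of Switches at No Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cesa-Bianchi, Lugosi, and Stoltz proved that, whenever the losses of a repeated game can be reconstructed linearly from the feedback, a player can keep the regret against the best constant action of order $n^{2/3}$ with high probability. Under the same assumption we construct one player that keeps this guarantee and also competes with every sequence of actions. Against sequences made of $S$ constant pieces, its regret is of order $S^{1/3}n^{2/3}$ if the opponent is oblivious, and of order $S^{1/2}n^{2/3}$ for any opponent. Both bounds hold for all $S$ at once and contain no logarithm of $n$ or $S$. Both are optimal in every game whose minimax regret is of order $n^{2/3}$: the first even among players who know $S$, and the second among players who keep the original guarantee.

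*Key words:* repeated games; imperfect monitoring; tracking regret; parameter-free forecasting

## 1. An introductory example

In each of $n$ rounds an operator guesses the hidden binary state of a machine. A wrong guess costs one unit, and the operator is not told whether the guess was right. Instead of guessing, she may pay one unit and inspect the state. If she is compared with the better constant guess, she should inspect at rate $n^{-1/3}$, and her regret is of order $n^{2/3}$.

Now compare her with a rival who may divide time into $S$ periods and use a different guess in each. If she knows $S$, she inspects at rate $(S/n)^{1/3}$ and her regret is of order $S^{1/3}n^{2/3}$. If she does not, she seems to face a dilemma. A high inspection rate destroys the guarantee against constant guesses. The low rate gives $S^{1/2}n^{2/3}$, which is already linear at $S=n^{2/3}$.

We show that the dilemma is real if the states may react to the operator's moves. If the states form an arbitrary sequence fixed in advance, not knowing $S$ costs only a constant factor.

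## 2. Definitions and earlier work

A game has $N\ge2$ actions, $M$ outcomes, a loss matrix $\mathbf L=[\ell(i,y)]$ with entries in $[0,1]$, and a feedback matrix $\mathbf H=[h(i,y)]$ with entries in $[-1,1]$. The forecaster knows both matrices.

> **The protocol.** In round $t=1,2,\dots$
>
> 1. the opponent secretly selects an outcome $y_t$;
> 2. the forecaster selects an action $I_t$, possibly at random;
> 3. the forecaster is charged $\ell(I_t,y_t)$ and is shown only $h(I_t,y_t)$.

In general $y_t$ may depend on $I_1,\dots,I_{t-1}$. The opponent is *oblivious* if the outcomes are fixed before play. For a finite sequence $u$, let $S(u)$ be its number of maximal constant pieces. The *tracking regret* is
$$R_{n,S}=\sum_{t=1}^n\ell(I_t,y_t)-\min_{u\in\{1,\dots,N\}^n:\ S(u)\le S}\ \sum_{t=1}^n\ell(u_t,y_t).$$
The ordinary regret is $R_{n,1}$.

Suppose that $\mathbf L=\mathbf{KH}$ for an $N\times N$ matrix $\mathbf K=[k(i,l)]$, and put
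$$k^*=\max\Big\{1,\max_{i,l}|k(i,l)|\Big\},\qquad \kappa=k^*N,\qquad \rho_n=(\kappa n)^{2/3}(\ln N)^{1/3}.$$
Building on Piccolboni and Schindelhauer [16], Cesa-Bianchi, Lugosi, and Stoltz [5, Theorem 3.1] gave a forecaster with $R_{n,1}\le13\rho_{n+1}\sqrt{\ln(1/\delta)}$ with probability at least $1-\delta$, for every opponent and all sufficiently large $n$. Later work classified finite games by their minimax rates (Bartók et al. [3], Lattimore and Szepesvári [12]) and found general ways to attain these rates (Lattimore and Szepesvári [13], Foster et al. [8]). These results concern $S=1$.

Tracking was studied by Littlestone and Warmuth [14] and Herbster and Warmuth [11]. With full information, $S$ need not be known (Daniely et al. [6], Zhang et al. [19]). Feeding loss estimates to such methods gives the rate $S^{1/3}n^{2/3}$ if exploration is tuned to $S$, and $S^{1/2}n^{2/3}$ otherwise. We know of no earlier forecaster that attains the first rate for all $S$ at once, even up to logarithms in the game of §1.

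The closest results concern bandits, where the forecaster sees its own loss.

- Auer et al. [1] treat known $S$.
- Auer et al. [2] and Wei and Luo [17] adapt to an unknown number of changes in a stochastic environment, by exploring at random times and on several scales.
- Marinov and Zimmert [15] show that optimal adaptation to $S$ is impossible against nonoblivious opponents.
- A recent preprint of Zhang [20], which we cite from memory, adapts to $S$ up to logarithmic factors against oblivious opponents. There, the gains of randomized subroutines justify a more aggressive tuning of a main learner.

We borrow from these works both the random timing and the principle that gains may finance exploration. Spending only what has been earned relative to a baseline also appears in conservative bandits (Wu et al. [18]). Our additions are a rule that explores at the full rate for as long as a small, randomly timed deposit lasts, and an analysis of this rule that loses no logarithmic factor.

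## 3. Upper bounds on the tracking regret

In this section and the appendices, $C$ denotes a universal constant whose value may change from line to line. We first tune the forecaster to a horizon $m$. The final forecaster runs independent copies on consecutive stages of lengths $m=1,2,4,\dots$.

Let $D=\ln(22(N+1))$. Our building block is a *tracker with rate* $a\in(0,1/5]$. This is a deterministic rule for $d\le N+1$ experts which, at each step $s$, outputs a probability vector $w_s$ and then receives $z_s\in[-1,1]^d$. For every expert $i$, every integer $\nu\ge0$, and any $q$ consecutive steps, it guarantees
$$\sum_s\big(\langle w_s,z_s\rangle-z_s(i)\big)\le\frac{(1+\nu)D}{2^\nu a}+10\cdot2^\nu a\,q.\tag{1}$$
A tracker is constructed in Appendix B.

Define
$$\varepsilon_j=2^j\Big(\frac{\kappa^2D}{m}\Big)^{1/3},\qquad a_j=\frac{\varepsilon_j}{\kappa},\qquad\rho=m\varepsilon_0,\qquad b_j=\frac D{a_j^2}=4^{-j}\rho .$$
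Note that $\rho\le C\rho_m$. If $\varepsilon_0>1/5$, the forecaster plays arbitrarily, since any regret is then at most $m\le5\rho$. Otherwise let $J$ be the largest $j$ with $\varepsilon_j\le1/5$.

In each round the forecaster independently draws a uniform action $U_t$ and a uniform number $\xi_t\in[0,1]$. For a distribution $p$ over actions, set
$$z_t(i)=\frac{k(i,U_t)\,h(U_t,y_t)}{k^*},\qquad Q^j_t=\mathbb 1_{\xi_t\le\varepsilon_j},\qquad\tilde\ell^j_t(p)=\frac{Q^j_t\,\langle p,z_t\rangle}{a_j}.$$
These quantities are defined in every round, although the forecaster sees $z_t$ only if it plays $U_t$. Since $\mathbf L=\mathbf{KH}$, the conditional mean of $\tilde\ell^j_t(p)$ is $\ell_t(p)=\sum_ip(i)\ell(i,y_t)$.

The forecaster is a stack of layers, shown in Figure 1. Layer $j$ is designed for $S\approx8^j$. It receives a recommendation $p^{j-1}_t$ and passes on a recommendation $p^j_t$.

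The lowest input $p^{-1}_t$ is formed as in [19]. We run auxiliary trackers on the $N$ actions with rates $a_0,\dots,a_J$, and give them $z_t$ whenever $Q^0_t=1$. Their outputs $v^0_t,\dots,v^J_t$ are averaged with weights proportional to
$$2^{-j}\exp\Big(-a_0\sum_{s<t}Q^0_s\langle v^j_s,z_s\rangle\Big).$$

> **Initialization.** Layer $j\in\{0,\dots,J\}$ has a tracker with rate $a_j$ on the experts $0,1,\dots,N$. Each layer $j\ge1$ also has a balance $B_j=0$ and draws $3^j$ independent *deposit rounds*, uniform in $\{1,\dots,m\}$.
>
> **In round $t$:**
>
> 1. If $t$ is a deposit round of layer $j$, add $3b_j$ to $B_j$. Layer $j\ge1$ is *active* if now $B_j>0$. Layer $0$ is always active.
> 2. For $j=0,\dots,J$: if layer $j$ is inactive, put $p^j_t=p^{j-1}_t$. Otherwise put $p^j_t(i)=w(0)p^{j-1}_t(i)+w(i)$, where $w$ is the current output of its tracker.
> 3. Draw $I'_t$ from $p^J_t$. Layer $j$ *queries* if it is active and $Q^j_t=1$. Play $I_t=U_t$ if some layer queries, and $I_t=I_t'$ otherwise.
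> 4. Each querying layer gives $(\langle p^{j-1}_t,z_t\rangle,z_t(1),\dots,z_t(N))$ to its tracker. If $j\ge1$, it adds $\tilde\ell^j_t(p^{j-1}_t)-\tilde\ell^j_t(p^j_t)-1$ to $B_j$. The other layers ignore the feedback.

**Figure 1.** The layered forecaster for horizon $m$.

Keeping layer $j$ active throughout would cost about $2^j\rho$ queries, whereas its deposits total at most $3(3/4)^j\rho$. It must earn the rest by improving on the layer below.

**Theorem 3.1.** *Assume that $\mathbf L=\mathbf{KH}$. The forecaster above, which depends on none of $n$, $S$, and $\delta$, has the following properties for all $n\ge1$ and $\delta\in(0,1)$.*

*(a) For every opponent, with probability at least $1-\delta$,*
$$R_{n,S}\le C\,(k^*Nn)^{2/3}(\ln N)^{1/3}\sqrt{S+\ln(1/\delta)}\qquad\text{for all }S\ge1 .$$

*(b) For every oblivious opponent, with probability at least $1-\delta$,*
$$R_{n,S}\le C\,(k^*Nn)^{2/3}(\ln N)^{1/3}\Big(S^{1/3}+S^{1/4}\sqrt{\ln(1/\delta)}\Big)\qquad\text{for all }S\ge1 .$$

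For $S=1$ and $\delta\le1/2$, part (a) is the bound of [5], apart from the numerical constant, which we have not optimized. Part (b) is the main contribution. Integrating its tail gives $\mathbb E R_{n,S}\le C\rho_nS^{1/3}$.

**Proof.** We first analyze $n\le m$ rounds of one stage. Put $x=\ln(5/\delta)$. We may assume that $\varepsilon_0\sqrt x\le1$, since otherwise every regret is at most $m\le\rho\sqrt x$.

For a sequence $\pi$ of actions or distributions and a set $T$ of rounds, write
$$L_T(\pi)=\sum_{t\in T}\ell_t(\pi_t),\qquad\tilde L^j_T(\pi)=\sum_{t\in T}\tilde\ell^j_t(\pi_t),\qquad Q^j_T=\sum_{t\in T}Q^j_t .$$
We omit $T$ when $T=\{1,\dots,n\}$. An *$(r,\theta)$-family* is a collection of at most $r$ disjoint intervals of rounds with total length at most $\theta m$, where $0<\theta\le1$.

Include all deposit rounds in the initial σ-field, so that $y_t$ and every $p_t^j$ are predictable. For each $j$, apply Lemma A.1, with $x+j$ in place of $x$, to the following $N+3$ martingale difference sequences, set to zero after round $n$:
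$$Q^j_t-\varepsilon_j\qquad\text{and}\qquad a_j\big(\tilde\ell^j_t(\pi_t)-\ell_t(\pi_t)\big),\quad\pi\in\{1,\dots,N,p^{j-1},p^j\}.$$
They are bounded by $2$ and have conditional variances at most $\varepsilon_j$. Moreover,
$$\ln(e(N+3))\le D,\qquad\varepsilon_jm=2^j\rho,\qquad D/a_j\le2^{-j}\varepsilon_0\rho,\qquad D\le\varepsilon_0^2\rho .$$
Hence, with probability at least $1-e^{-x-j}$, the following holds for every $(r,\theta)$-family $(T_\alpha)$, all labels $\pi_\alpha$ from the list above, and every $g\ge r\ln(e/\theta)+x+j$:
$$\sum_\alpha\big|\tilde L^j_{T_\alpha}(\pi_\alpha)-L_{T_\alpha}(\pi_\alpha)\big|\le C\rho\Big(\sqrt{2^{-j}\theta g}+2^{-j}\varepsilon_0g\Big),\tag{2}$$
$$\sum_\alpha Q^j_{T_\alpha}\le C\rho\,\big(2^j\theta+\varepsilon_0^2g\big).\tag{3}$$
Taking $r=\theta=1$ in (3) gives
$$Q^j\le C2^j\rho.\tag{4}$$
By the Hoeffding–Azuma inequality, with probability at least $1-e^{-x}$,
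$$\sum_{t=1}^n\ell(I'_t,y_t)\le L(p^J)+\sqrt{nx/2}\le L(p^J)+\rho\sqrt x.\tag{5}$$
Lemmas 3.1–3.3 are stated on the event that (2)–(5) hold for all $j$.

Dividing (1) by $a_j$ gives one more tool. If layer $j$ is active throughout an interval $T$, and $\pi$ is a constant action or $p^{j-1}$, then
$$\tilde L^j_T(p^j)-\tilde L^j_T(\pi)\le(1+\nu)2^{-\nu}b_j+10\cdot2^\nu Q^j_T\qquad\text{for all integers }\nu\ge0.\tag{6}$$

The first lemma shows that the upper layers do little harm.

**Lemma 3.1.** *For $0\le j\le J$,*
$$\sum_{t=1}^n\ell(I_t,y_t)\le L(p^j)+C\rho\,(2^j+\sqrt x).$$

*Proof.* Let $q_{i,t}$ be the number of queries of layer $i$ up to round $t$. For $i\ge1$, the balance $B_i$ decreases only from a positive value, and then by at most $2/a_i+1<b_i$. So $B_i>-b_i$ at all times. In a round where layer $i$ does not query, $\tilde\ell^i_t(p^i_t)=\tilde\ell^i_t(p^{i-1}_t)$. Therefore, for every $t$,
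$$\tilde L^i_{[1,t]}(p^i)-\tilde L^i_{[1,t]}(p^{i-1})+q_{i,t}\le(3^{i+1}+1)b_i\le4(3/4)^i\rho.\tag{7}$$
Apply (2) with $r=\theta=1$ and $g=(2+i)x$, and use $\varepsilon_0x\le\sqrt x$. This gives
$$L(p^i)-L(p^{i-1})+q_{i,n}\le4(3/4)^i\rho+C(2+i)2^{-i/2}\rho\sqrt x .$$
The sum of these bounds over $i>j$ is at most $C\rho\sqrt x$. By (4), $\sum_{i\le j}q_{i,n}\le C2^j\rho$. Finally, by (5), the forecaster's loss is at most $L(p^J)+\rho\sqrt x+\sum_iq_{i,n}$. □

The bottom layer alone takes care of general opponents.

**Lemma 3.2.** *For every $S\ge1$, $R_{n,S}\le C\rho\sqrt{S+x}$.*

*Proof.* Let $j\ge0$ be least with $4^j\ge S$. If $j>J$, then $m\le5\cdot2^j\rho$ and the claim is trivial. Otherwise, for $S(u)\le S$,
$$\begin{aligned}
\tilde L^0(p^0)-\tilde L^0(p^{-1})&\le\rho+10Q^0,\\
\tilde L^0(p^{-1})-\tilde L^0(v^j)&\le(j+1)\rho+Q^0/2,\\
\tilde L^0(v^j)-\tilde L^0(u)&\le S2^{-j}\rho+10\cdot2^jQ^0 .
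\end{aligned}$$
The first line is (6). The third is (1), applied on each constant piece of $u$ and divided by $a_0$. The second follows from the standard bound for exponential weights [4, Chapter 2]: with rate $a$ and $q$ losses in $[-1,1]$, the regret to an expert of prior weight $\mu$ is at most $\ln(1/\mu)/a+aq/2$.

By (4), the three lines sum to at most $C\rho\sqrt S$. By (2) with $r=S$ and $\theta=1$, passing to true losses costs at most $C\rho(\sqrt{S+x}+\varepsilon_0(S+x))$. This is at most $C\rho\sqrt{S+x}$, because $\varepsilon_0\sqrt S\le\varepsilon_j\le1$ and $\varepsilon_0\sqrt x\le 1$. Lemma 3.1, applied to layer $0$, completes the proof. □

Next, an active layer cannot accumulate much regret on a small set of rounds.

**Lemma 3.3.** *Suppose that layer $j$ is active on all intervals of an $(r,\theta)$-family $(T_\alpha)$, and let $g=r\ln(er/\theta)+x+j$. Then, for any actions $i_\alpha$,*
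$$\sum_\alpha\big(L_{T_\alpha}(p^j)-L_{T_\alpha}(i_\alpha)\big)\le C\rho\Big(2^j\theta+\sqrt{2^{-j}\theta g}\Big).$$

*Proof.* Put $\phi=\sqrt{2^{-j}\theta g}$. The left side is at most $\theta m=\theta\rho/\varepsilon_0$, so we may assume that $\varepsilon_0\phi<\theta$. Then $2^{-j}\varepsilon_0g\le\phi$ and $\varepsilon_0^2g\le2^j\theta$. The right sides of (2) and (3) are thus at most $C\rho\phi$ and $C\rho2^j\theta$, respectively. By (6), the left side of the lemma is at most
$$C\rho\big(\phi+r(1+\nu)2^{-\nu}4^{-j}+2^{\nu+j}\theta\big)$$
for every integer $\nu\ge0$.

Let $\lambda=\ln(er/\theta)$ and $\phi_0=\sqrt{2^{-j}\theta r\lambda}\le\phi$. Take the least $\nu\ge0$ with $2^{\nu+j}\theta\ge\phi_0$. The last term is then at most $2^j\theta+2\phi_0$. Also $2^\nu\le2\sqrt{r\lambda/\theta}$, so $1+\nu\le C\lambda$. The middle term is therefore at most $Cr\lambda2^{-j}\theta/\phi_0=C\phi_0$. □

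We now turn to part (b). Assume that the opponent is oblivious, and fix $1\le j\le J$. For an interval $T$, define
$$G(T)=\max_{v\in\{0,\dots,N\}^T}\Big\{\tilde L^j_T(p^{j-1})-\tilde L^j_T(v)-b_jS(v)\Big\}-11Q^j_T,$$
where $v_t=0$ stands for the distribution $p^{j-1}_t$. By (6) with $\nu=0$, if layer $j$ is active throughout $T$, then the amounts added to $B_j$ in step 4 during $T$ sum to at least $G(T)$.

Call $T$ *poor* if $G(T)<-2b_j$. We partition $\{1,\dots,n\}$ by a scan from left to right, in the manner of Riesz's rising sun lemma. If a poor interval starts at the current round, take the shortest one as a part and move past it. Otherwise *mark* the current round and move to the next.

Let $s^*$ be the first marked round that is a deposit round of layer $j$, with $s^*=n+1$ if there is none. Let $E$ be the set of marked rounds before $s^*$.

**Lemma 3.4.** *Layer $j$ is active in all rounds $s^*,\dots,n$. Moreover, with probability at least $1-e^{-x-j}$,*
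$$|E|\le\theta_jm,\qquad\text{where }\ \theta_j=\min\{1,(x+j)3^{-j}\}.$$

*Proof.* After the deposit at $s^*$, the balance exceeds $2b_j$. No poor interval starts at $s^*$. So if the layer is active on $[s^*,t]$, its balance after round $t$ exceeds $2b_j+G([s^*,t])\ge0$. The first claim follows by induction.

A layer uses $z_t$ exactly when it queries, and in that case $U_t$ is played whatever the higher layers do. Since the outcomes are fixed, $p^{j-1}$ is a function of the variables $(U_t,\xi_t)$ and of the deposit rounds of the layers below $j$. The same is true of $G$ and of the partition. Hence the marked set is independent of the deposit rounds of layer $j$.

If $|E|>\theta_jm$, then $\theta_j<1$ and all $3^j$ deposit rounds miss the first $\lfloor\theta_jm\rfloor+1$ marked rounds. Given the marked set, this has probability at most $(1-\theta_j)^{3^j}\le e^{-x-j}$. □

This is the only place where obliviousness is used. The failure probabilities of (2)–(5) and of Lemma 3.4, over all $j$, sum to at most $e^{-x}(1+2\sum_{j\ge0}e^{-j})\le\delta$. Assume that no failure occurs.

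Let $S(u)\le S$, and let $j\ge1$ be least with $8^j\ge S$, so that $8^j\le8S$. If $j>J$, every regret is at most $m\le5\cdot2^j\rho$, which suffices. Otherwise let $P$ be the union of the poor parts before $s^*$. Then $P$ and $E$ partition $[1,s^*)$, and
$$\begin{aligned}
L(p^j)-L(u)={}&\big[L_{[1,s^*)}(p^j)-L_{[1,s^*)}(p^{j-1})\big]+\big[L_P(p^{j-1})-L_P(u)\big]\\
&+\big[L_{[s^*,n]}(p^j)-L_{[s^*,n]}(u)\big]+\big[L_E(p^{j-1})-L_E(u)\big].
\end{aligned}\tag{8}$$

There are few poor parts. Indeed, taking $v\equiv0$ in the definition of $G$ shows that a poor interval has $Q^j_T>b_j/11$. By (4), there are at most $C2^j\rho/b_j=C8^j$ of them.

Consider the first three brackets of (8) with $\tilde L^j$ in place of $L$.

- The first is at most $4\rho$, by (7).
- A poor part $T$ contributes at most $b_j(S(u|_T)-2)+11Q^j_T$ to the second. The second is therefore at most $b_jS+11Q^j$.
- The third is at most $b_jS+10Q^j$, by Lemma 3.4 and (6).

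Their sum is at most $C2^j\rho$. To return to true losses, cut the intervals involved at the switches of $u$, and apply (2) six times with $r\le C8^j$, $\theta=1$, and $g=C8^j+x$. The cost is at most
$$C\rho\Big(\sqrt{4^j+x}+4^j\varepsilon_0+\varepsilon_0x\Big)\le C\rho\,(2^j+\sqrt x).$$

It remains to bound the fourth bracket. The set $E$ is a union of at most $C8^j$ intervals. In each round $p^{j-1}_t=p^i_t$, where $i$ is the highest active layer below $j$. A layer $i\ge1$ can become active only at a deposit, so its status changes at most $2\cdot3^i$ times. We can therefore cut $E$ into at most $r=\lceil C8^j\rceil$ intervals, on each of which both $u$ and $i$ are constant.

For each $i<j$, the intervals belonging to layer $i$ form an $(r,\theta_j)$-family. Since $3^{-j}\le\theta_j\le(x+j)3^{-j}$ and $8/3<\sqrt8$,
$$\theta_j\big(r\ln(er/\theta_j)+x+i\big)\le Cxj^2(8/3)^j\le Cx\,8^{j/2}.$$
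Lemma 3.3 now bounds the fourth bracket by
$$C\rho\sum_{i<j}\Big(2^i+2^{-i/2}8^{j/4}\sqrt x\Big)\le C\rho\big(2^j+8^{j/4}\sqrt x\big).$$
Together with Lemma 3.1, this gives $R_{n,S}\le C\rho(S^{1/3}+S^{1/4}\sqrt x)$ for all $S$.

Finally we combine the stages. Suppose that round $n$ falls in the stage of length $2^\tau$, so that $2^\tau\le n$. For $\sigma\le\tau$, apply the one-stage bounds to the stage of length $2^\sigma$, conditionally on the past, with $\delta2^{\sigma-\tau-1}$ in place of $\delta$. The restriction of $u$ to a stage has at most $S(u)$ pieces, and
$$\sum_{\sigma\le\tau}2^{2\sigma/3}\sqrt{\tau-\sigma+1}\le Cn^{2/3}.$$
Summing over the stages proves both parts. □

**Example 3.1 (Dynamic pricing).** The pricing game with $N$ prices has $k^*=1$ [5, Example 3.2]. Facing any fixed sequence of customers, the seller therefore has expected regret at most $C(N^2S\ln N)^{1/3}n^{2/3}$ against the best schedule with $S$ price periods, for every $S$.

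**Example 3.2 (Drifting outcomes).** Let the outcomes be independent with laws $q_t$, and let $V=\sum_{t<n}\|q_{t+1}-q_t\|_1$. Divide time into $S\le n$ nearly equal periods, and use in each period a best reply to its first law. This loses at most $4nV/S$ in expectation relative to a best reply to every $q_t$. Optimizing $S$ in the analysis shows that our forecaster is within $O(n^{2/3}+V^{1/4}n^{3/4})$ of that benchmark, without knowing $V$.

## 4. Other games and random feedback

We recall the terminology of [3, 12]. Extend $\ell(i,\cdot)$ linearly to $\mathbb R^M$. The *cell* $\mathcal C_i$ is the set of outcome distributions against which action $i$ is optimal. Action $i$ is *Pareto optimal* if $\dim\mathcal C_i=M-1$. Two such actions $i,i'$ are *neighbors* if $\dim(\mathcal C_i\cap\mathcal C_{i'})=M-2$. The *signal vectors* of an action $l$ are the indicators of the level sets of $h(l,\cdot)$.

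A game is *globally observable* if, for all Pareto-optimal $i,i'$, the difference $\ell(i,\cdot)-\ell(i',\cdot)$ lies in the span of all signal vectors. It is *locally observable* if, for all neighbors $i,i'$, the signal vectors of the actions $l$ with $\mathcal C_l\supseteq\mathcal C_i\cap\mathcal C_{i'}$ suffice. It is *hard* if it is globally but not locally observable.

By the classification theorem [3, 12], the minimax value of $\mathbb ER_{n,1}$ over oblivious opponents is $\Theta(n^{2/3})$ in hard games. It is $\Theta(n)$ in games that are not globally observable.

**Corollary 4.1.** *Theorem 3.1 holds in every globally observable game, with $k^*$ replaced by a constant of the game. Thus it holds whenever sublinear regret is possible.*

**Proof.** On every interval some Pareto-optimal action is best, so we may restrict comparators and recommendations to these actions. The action $U_t$ remains uniform over all actions. Fix a Pareto-optimal $i_0$. There is a function $f$ with
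$$\sum_lf(i,l,h(l,y))=\ell(i,y)-\ell(i_0,y)$$
for all Pareto-optimal $i$ and all $y$. Put $k^*=\max\{1,\|f\|_\infty\}$ and $z_t(i)=f(i,U_t,h(U_t,y_t))/k^*$. Then (2) holds for the losses shifted by $\ell(i_0,y_t)$. The proof applies (2) only to differences of losses, in which the shift cancels. □

Random signals in $[-1,1]$ are also covered when $\mathbf L=\mathbf{KE}$, where $\mathbf E$ is the matrix of their means. In the analysis, draw the signal of $U_t$ in every round, whether or not $U_t$ is played. These draws join $(U_t,\xi_t)$ in Lemma 3.4, and nothing else changes.

## 5. Lower bounds on the tracking regret

Both powers of $S$ in Theorem 3.1 are correct in every hard game. Part (a) below is a routine consequence of the classification theorem. Part (b) uses an opponent whose feedback is distributed exactly as if the outcomes were independent and identically distributed.

**Theorem 5.1.** *For every hard game there are constants $c,c',n_0>0$ such that every forecaster has the following properties.*

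*(a) If $n\ge n_0S$, some oblivious opponent forces $\mathbb ER_{n,S}\ge cS^{1/3}n^{2/3}$.*

*(b) If $\mathbb ER_{n,1}\le R$ against all oblivious opponents, then for $2\le S\le n$ some opponent forces*
$$\mathbb ER_{n,S}\ge c\,n\sqrt{\frac S{S+R}}-c'\sqrt{Sn}.$$

For $R=O(n^{2/3})$, $S\le n^{2/3}$, and large $n$, the bound in (b) is of order $S^{1/2}n^{2/3}$. So obliviousness cannot be dropped from Theorem 3.1(b).

**Proof.** (a) Divide time into $S$ blocks of length at least $\lfloor n/S\rfloor$. Once the outcomes of the earlier blocks are fixed, the play in the next block is that of a randomized forecaster. The classification theorem provides outcomes for this block that force expected regret of order $(n/S)^{2/3}$ against its best action. Sum over the blocks.

(b) Take neighbors $i_1,i_2$ for which local observability fails, and a point $q$ in the relative interior of $\mathcal C_{i_1}\cap\mathcal C_{i_2}$. This face separates two full-dimensional cells, so $q$ has full support. An action that is optimal at $q$ is optimal on the whole face.

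Hence there is a vector $v$, orthogonal to the signal vectors of all actions optimal at $q$, such that $\beta=\ell(i_1,v)-\ell(i_2,v)\ne0$. The signal vectors of an action sum to the all-ones vector, so the entries of $v$ sum to zero. Rescale $v$ so that $q\pm v$ are distributions.

Call an action *costly* if it is not optimal at $q$. Every other action has the same signal law under $q+v$ and $q-v$. Let $\Delta>0$ be the least excess loss of a costly action at $q$, and let $Q$ count the costly plays. Under independent outcomes with law $q$, the hypothesis gives $\mathbb EQ\le R/\Delta$.

Divide time into $B=\lfloor S/2\rfloor$ blocks whose lengths differ by at most one. The opponent draws $y_t$ from $q+\sigma_tv$. The sign $\sigma_t$ is drawn afresh and uniformly at the start of each block and after each costly play. Otherwise it is unchanged.

Given the forecaster's randomization and past feedback, $\sigma_t$ is uniform. This follows by induction: a play that is not costly reveals nothing about the sign, and a costly play causes it to be redrawn. The conditional law of $y_t$ is therefore $q$. So the actions and feedback have the same joint law as under independent outcomes, and $\mathbb EQ\le R/\Delta$ still holds. Also, both $i_1$ and $i_2$ have expected total loss $n\ell(i_1,q)$, and the forecaster's expected loss is at least this.

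Let $Z_t=\ell(i_1,y_t)-\ell(i_2,y_t)$. On an interval $T$, the better of the two actions beats their average by $\frac12|\sum_{t\in T}Z_t|$. Allowing two pieces per block, we obtain
$$\mathbb ER_{n,S}\ge\frac12\sum_{\text{blocks }T}\mathbb E\max_{t\in T}\Big|\sum_{s\in T,\,s\le t}Z_s\Big|.\tag{9}$$
In the filtration that includes the current sign, $Z_t-\beta\sigma_t$ is a martingale difference with variance at most one. By Doob's inequality, replacing $Z_s$ by $\beta\sigma_s$ changes the right side of (9) by at most $\sum_T\sqrt{|T|}\le\sqrt{Bn}$.

A block $T$ with $Q_T$ costly plays consists of at most $1+Q_T$ stretches between redraws. Let their lengths be $g_k$ and their signs $\sigma^{(k)}$. Given all earlier stretches, $g_k$ is independent of $\sigma^{(k)}$, because the signals received in a stretch before its last action come from actions that are not costly. Thus the $g_k\sigma^{(k)}$ are martingale differences.

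Davis's inequality [7] states that martingale differences $d_k$ satisfy $\mathbb E\max_l|\sum_{k\le l}d_k|\ge c_0\,\mathbb E(\sum_kd_k^2)^{1/2}$ for a universal $c_0>0$. With the Cauchy–Schwarz inequality, it gives
$$\mathbb E\max_{t\in T}\Big|\sum_{s\in T,\,s\le t}\sigma_s\Big|\ge c_0\,|T|\;\mathbb E\big[(1+Q_T)^{-1/2}\big].$$
Since $|T|\ge n/(2B)$, Jensen's inequality shows that the sum over blocks is at least $\frac12c_0n\,(1+R/(\Delta B))^{-1/2}$. As $B\ge S/3$, the claimed bound follows. Fixing the opponent's randomization at a suitable value makes the opponent deterministic. □

**Remark 5.1.** In locally observable games the rate $\sqrt n$ is attainable for $S=1$. Our upper bounds remain valid there but are not optimal, and we do not determine the cost of adapting to $S$ in those games.

## Appendix A. Bernstein's inequality for families of intervals

We use Freedman's inequality [9]. If a martingale starts at zero, has increments bounded by $2$ in absolute value, and has total conditional variance at most $v$, then it reaches $A>0$ with probability at most $\exp(-A^2/(2v+4A))$.

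**Lemma A.1.** *Let $(X_t(\pi))_{t\le m}$, $\pi=1,\dots,d$, with $d\ge2$, be martingale difference sequences for a common filtration. Assume that $|X_t(\pi)|\le2$ and that all conditional variances are at most $\varepsilon\le1$. Let $x\ge0$. With probability at least $1-e^{-x}$, for all integers $r\ge1$, all $\theta\in(0,1]$, all $(r,\theta)$-families $(T_\alpha)$, and all labels $\pi_\alpha$,*
$$\sum_\alpha\Big|\sum_{t\in T_\alpha}X_t(\pi_\alpha)\Big|\le C\big(\sqrt{\varepsilon\theta m\Gamma}+\Gamma\big),\qquad\text{where }\ \Gamma=r\ln\frac{ed}\theta+x .$$

**Proof.** Set $X_t=0$ for $t>m$. Fix $r$ and $\theta$, and put
$$\lambda=\Gamma/r,\qquad w=\lceil\theta m/r\rceil,\qquad A=C\big(\sqrt{\varepsilon w\lambda}+\lambda\big).$$
Cut time into pieces by stopping times. A piece ends as soon as, for some $\pi$, the sum of $X_t(\pi)$ from the start of the piece reaches $A$ in absolute value. We call such a piece a *hit*. If this does not happen within $w$ rounds, the piece ends after $w$ rounds. For a large enough constant in $A$, Freedman's inequality shows that each piece is a hit with conditional probability at most $2de^{-3\lambda}\le e^{-2\lambda}$.

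If there are at least $r$ hits, then $r$ of them occur among the first $r+\lfloor m/w\rfloor$ pieces. Since $m/w\le r/\theta$, this has probability at most
$$\binom{r+\lfloor m/w\rfloor}{r}e^{-2\lambda r}\le\Big(\frac{2e}\theta\Big)^re^{-2\lambda r}\le e^{-\lambda r}=e^{-x}\Big(\frac\theta{ed}\Big)^r.$$

Suppose that there are fewer than $r$ hits. Each interval meets at most two pieces that it does not contain. So the pieces cut an $(r,\theta)$-family into at most $2r+\theta m/w+r\le4r$ subintervals. On each of them the sum is at most $2A+4$ in absolute value. The claimed bound follows from $rw\le\theta m+r$ and $r\le\Gamma$.

The failure probabilities, summed over $r\ge1$ and $\theta\in\{1,\frac12,\frac14,\dots\}$, total at most $2e^{-x}/(ed-1)\le e^{-x}$. Any other $\theta$ is rounded up to the next such value. □

## Appendix B. Construction of the tracker

The rule below combines multiplicative updates with several learning rates, as in Gaillard et al. [10], with a floor on the weights, as in [14]. Guarantees on all intervals are familiar from [6]. We give a proof because we need a version with no logarithm of the horizon.

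**Lemma B.1.** *For $d\le N+1$ and $0<a\le1/5$, there is a rule satisfying (1).*

**Proof.** For each expert $i$ and each integer $\nu\ge0$ with $\eta_\nu=2^\nu a\le1/5$, keep a number $W_{\nu,i}$, initially $1$. Output $w(i)$ proportional to $\sum_\nu4^{-\nu}(W_{\nu,i}-1)$, or the uniform vector if all these sums vanish. On receiving $z$, put $r(i)=\langle w,z\rangle-z(i)\in[-2,2]$ and update
$$W'_{\nu,i}=\max\big\{1,\ W_{\nu,i}\,(1+\eta_\nu r(i)-\eta_\nu^2)\big\}.$$
Since $\ln(1+v)\ge v-v^2$ for $v\ge-1/2$,
$$\ln(1+\eta_\nu r(i)-\eta_\nu^2)\ge\eta_\nu r(i)-6\eta_\nu^2.\tag{10}$$

Let $\psi(W)=W-1-\ln W$. This function is nonnegative, vanishes at $1$, and is at most $W-1$ for $W\ge1$. Hence (10) gives
$$\psi(W'_{\nu,i})\le(1-\eta_\nu^2)\,\psi(W_{\nu,i})+\eta_\nu(W_{\nu,i}-1)\,r(i)+5\eta_\nu^2 .$$
Multiply by $8^{-\nu}$ and sum over $\nu$ and $i$. The middle terms cancel by the choice of $w$. So $\Psi=\sum_{\nu,i}8^{-\nu}\psi(W_{\nu,i})$ satisfies
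$$\Psi'\le(1-a^2)\Psi+10da^2,$$
and $\Psi\le10d$ at all times. Since $\psi(W)\ge W/2-1$, we get $1\le W_{\nu,i}\le22d\,8^\nu$, and so $0\le\ln W_{\nu,i}\le(1+\nu)D$.

By (10), over $q$ consecutive steps $\ln W_{\nu,i}$ increases by at least $\eta_\nu\sum_sr_s(i)-6\eta_\nu^2q$. This proves (1) when $2^\nu a\le1/5$. For larger $\nu$, the left side of (1) is at most $2q\le10\cdot2^\nu aq$. □
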